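\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\NSW}{\mathrm{NSW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\prob}{\textsc{2S-CardNashOpt}}
\newcommand{\algA}{\textsc{ChainRound}}
\newcommand{\algB}{\textsc{SampleRepair}}

\title{Fair Allocation in Social Commerce:\\ The Approximability of Nash Welfare at Large Product Exposure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
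A social commerce platform recommends between $L_1$ and $L_2$ distinct products to each re-seller, and shows each product to between $R_1$ and $R_2$ re-sellers. Gupta et al.\ (WWW 2023) proved that maximizing the Nash social welfare of additive utilities under these two-sided cardinality constraints is NP-hard, and proposed heuristics without worst-case guarantees.

We determine the approximability of this problem asymptotically, including the leading constant. Let $R=R_1$ if $R_1\ge1$, and $R=R_2$ otherwise. For fixed $R_1,R_2$, with $L_1,L_2$ part of the input, the best ratio achievable in randomized polynomial time is
\[
1+\Big(\sqrt{\tfrac{2}{27\pi}}+o(1)\Big)\frac1{\sqrt R}\qquad (R\to\infty),
\]
unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also show that no fixed pair $R_1,R_2$ admits an approximation scheme unless $\mathrm P=\mathrm{NP}$. For arbitrary bounds, we give a deterministic algorithm whose ratio is arbitrarily close to $\exp(\min\{1,L_2/R\}/e)\le e^{1/e}$. Our algorithms satisfy all four bounds exactly.
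\end{abstract}

\section{Introduction}
In social commerce, products reach customers through \emph{re-sellers}, who promote them among their own contacts. The products recommended to a re-seller determine what she can earn, and the number of re-sellers who see a product determines its exposure. Gupta et al.~\cite{Gupta} modelled this as fair division with lower and upper cardinality bounds on both sides, and argued for Nash social welfare as the objective. They proved that the resulting problem, \prob, is NP-hard. They then gave a mixed-integer program and two greedy heuristics, which they evaluated experimentally.

Their reduction gives each product to a single re-seller, and it does not rule out any approximation ratio. On a real platform a product is shown to many re-sellers. We ask how close an efficient algorithm can come to the optimum in that regime. Three difficulties arise.
\begin{itemize}
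\item \emph{Sensitivity of the objective:} Taking one product from one re-seller can reduce the Nash welfare to zero. Surplus recommendations cannot simply be discarded.
\item \emph{Re-seller constraints:} A re-seller who loses one product may have to be compensated with another, and her list must keep a legal length.
\item \emph{Product constraints:} An algorithm must meet the lower bounds as well as the upper ones. A reduction cannot use single-copy products as gadgets, because all products have the same bounds.
\end{itemize}
Let $R=R_1$ if $R_1\ge1$, let $R=R_2$ otherwise, and put $c_*=\sqrt{2/(27\pi)}\approx0.1536$. We contribute the following.
\begin{itemize}
\item \textbf{Hardness of approximation:} For every fixed $R_1,R_2$, the problem is NP-hard to approximate within some factor greater than $1$. For large $R$ this factor is at least $1+c_*/\sqrt R-O(\log R/R)$ (\S\ref{sec:hard}).
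\item \textbf{A matching algorithm:} For every fixed $R_1,R_2$, a randomized polynomial-time algorithm achieves the ratio $1+c_*/\sqrt R+O(R^{-11/20})$. When $R_1,R_2$ are part of the input, the ratio gains a term $O(L_1/n+R_1/m)$, for $m$ re-sellers and $n$ products (\S\ref{sec:approx}, \S\ref{sec:sample}).
\item \textbf{A guarantee for all instances:} A deterministic algorithm comes arbitrarily close to the ratio $\exp(\min\{1,L_2/R\}/e)$ (\S\ref{sec:chain}). It adapts the method of Feng and Li~\cite{FL} to two-sided constraints.
\end{itemize}
To our knowledge, no approximation guarantee was known for the general two-sided problem. The closest earlier results give constant ratios for single-copy items or for constraints on one side (\S\ref{sec:related}). In the unconstrained single-copy case we do not improve on them.

\section{Product Allocation with Two-Sided Constraints}
We use the model of~\cite{Gupta}, with re-sellers $i\in[m]$ and products $j\in[n]$.

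\begin{definition}[Utility]
Re-seller $i$ has a rational utility $W_{ij}\ge0$ for product $j$, and utility $W_i(S)=\sum_{j\in S}W_{ij}$ for a bundle $S\subseteq[n]$.
\end{definition}

Integers $0\le L_1\le L_2\le n$ and $0\le R_1\le R_2\le m$ are given, with $L_2,R_2\ge1$. An allocation $A=(A_1,\dots,A_m)$ is \emph{feasible} if it meets two constraints.
\begin{enumerate}
\item \textbf{Re-seller constraint:} $L_1\le|A_i|\le L_2$ for every $i$.
\item \textbf{Product constraint:} $R_1\le|\{i:j\in A_i\}|\le R_2$ for every $j$.
\end{enumerate}
A matrix $z\in[0,1]^{m\times n}$ is \emph{feasible} if its row and column sums obey the same bounds. We write $z_i$ for row $i$ and $|z_i|$ for its sum.

\begin{definition}[Exposure and density]
The \emph{exposure} is $R=R_1$ if $R_1\ge1$, and $R=R_2$ otherwise. The \emph{density} is $\rho=L_1/n+R_1/m$.
\end{definition}
Feasibility forces $mL_1\le nR_2$ and $nR_1\le mL_2$. Hence
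\begin{equation}\label{eq:rho}
\rho\le2\min\{L_2/n,\ R_2/m\},
\end{equation}
so the density is small whenever a recommendation list is a small part of the catalog.

\section{Nash Social Welfare under Cardinality Constraints}
\begin{problem}[\prob~\cite{Gupta}]
Find a feasible allocation $A$ that maximizes $\NSW(A)=\big(\prod_iW_i(A_i)\big)^{1/m}$.
\end{problem}
We assume that a feasible allocation exists. We also assume that the optimum $\OPT$ is positive, since otherwise every feasible allocation is optimal. The \emph{ratio} of $A$ is $\OPT/\NSW(A)$. All constants hidden by $O(\cdot)$ are absolute.

\subsection{Hardness of Approximation}\label{sec:hard}
\begin{proposition}[{\cite{Gupta}}]
\prob{} is NP-hard.
\end{proposition}
We strengthen this to an approximation gap for every choice of product bounds.

\begin{theorem}\label{thm:hard}
There are numbers $\alpha_R>1$ $(R\ge1)$, with
\[
\alpha_R\ge1+\frac{c_*}{\sqrt R}-O\Big(\frac{\log R}{R}\Big)\qquad(R\to\infty),
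\]
such that the following holds. For every fixed $R_1,R_2$ with exposure $R$, and with $L_1,L_2$ part of the input, it is NP-hard to approximate \prob{} within $\alpha_R$. This remains true when $L_1=L_2$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:hard}.\end{proof}

\subsection{Approximation Guarantees}\label{sec:approx}
Our main algorithmic result attains the same constant $c_*$.

\begin{theorem}\label{thm:main}
There is a randomized polynomial-time algorithm for \prob, with all four bounds part of the input, whose output is always feasible and with probability at least $2/3$ has ratio at most
\[
1+\frac{c_*}{\sqrt R}+O\big(R^{-11/20}+\rho\big).
\]
\end{theorem}
\begin{proof}The algorithm is in \S\ref{sec:sample}, and its analysis is in Appendices~\ref{app:round}--\ref{app:time}.\end{proof}

\begin{corollary}\label{cor:tight}
For fixed $R_1,R_2$, the ratio $1+c_*/\sqrt R+O(R^{-11/20})$ is achievable in randomized polynomial time. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the infimum of the ratios so achievable is $1+(c_*+o(1))/\sqrt R$ as $R\to\infty$.
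\end{corollary}
\begin{proof}See Appendix~\ref{app:time}.\end{proof}

These bounds are asymptotic, and we have not optimized the hidden constants. The next bound is explicit. It also shows that the hard instances at large exposure need long lists.

\begin{theorem}\label{thm:det}
For $0<\delta\le1$, a feasible allocation with ratio at most $\exp\big(\delta+\min\{1,L_2/R\}/e\big)$ can be computed deterministically, in time polynomial in the input size and $1/\delta$.
\end{theorem}
\begin{proof}See \S\ref{sec:chain}.\end{proof}

\section{Proposed Algorithms}
Both algorithms start from the same linear program. The first rounds it directly. The second samples bundles from it and then repairs the sample. The lemmas stated in this section are proved in Appendix~\ref{app:round}.

\subsection{Configuration Linear Program}
Following~\cite{FL}, each re-seller $i$ chooses a distribution $y_i=(y_{iS})$ over bundles with $L_1\le|S|\le L_2$ and $W_i(S)>0$. Put
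\[
x_{ij}=\sum_{S\ni j}y_{iS},\qquad \mu_j=\sum_ix_{ij},\qquad M=\sum_j\mu_j,\qquad \Val(y)=\sum_{i,S}y_{iS}\ln W_i(S).
\]
The program maximizes $\Val(y)$ subject to $R_1\le\mu_j\le R_2$ for all $j$. A re-seller is \emph{settled} if her distribution is a point mass.

\begin{lemma}\label{lem:lp}
For $0<\delta\le1$, in time polynomial in the input size and $1/\delta$, one can compute a solution $y$ with $\Val(y)\ge m(\ln\OPT-\delta)$ and at most $M/R$ unsettled re-sellers.
\end{lemma}

\subsection{\algA}\label{sec:chain}
\begin{proposition}[Budish, Che, Kojima and Milgrom~\cite{BCKM}]\label{prop:bckm}
Let $z$ be a rational matrix, and let two laminar families of sets of its positions be given. In polynomial time, $z$ can be written as the mean of a distribution on polynomially many integer matrices. In each of them, every entry and every sum over a member of either family is the floor or the ceiling of its value in $z$.
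\end{proposition}
A \emph{chain} of re-seller $i$ is a set of products listed in nonincreasing order of $W_{ij}$. Choose disjoint chains for each re-seller. Let one family consist of the rows and all prefixes of the chains, and the other of the columns. Proposition~\ref{prop:bckm} then turns a feasible matrix into a random feasible allocation $A$. We call this \emph{rounding along} the chains.

Let $\varphi(t)=t$ for $t\le1$ and $\varphi(t)=1+\ln t$ for $t\ge1$. For $z\in[0,1]^n$ define
\[
G_i(z)=\inf_{\tau>0}\Big[\ln\tau-1+\sum_jz_j\,\varphi(W_{ij}/\tau)\Big].
\]
This function is concave and nondecreasing. It is a dual form of the spending-restricted relaxation~\cite{CG,Cole}. Part (b) below is the bound of~\cite{BKV,FL} in the form that we need.

\begin{lemma}\label{lem:G}
(a) If $u=\sum_jW_{ij}z_j>0$ and $W_{ij}\le u$ whenever $z_j>0$, then $G_i(z)\ge\ln u$.

(b) If row $z$ of re-seller $i$ is rounded along the chain of all products, then $\E\ln W_i(A_i)\ge G_i(z)-1/e$.
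\end{lemma}

\algA{} computes $y$ by Lemma~\ref{lem:lp}, rounds $x$ along the full chains, and returns the best allocation in the support. Settled re-sellers keep their bundles. For the others, concavity and Lemma~\ref{lem:G}(a) give $G_i(x_i)\ge\sum_Sy_{iS}\ln W_i(S)$. By Lemma~\ref{lem:G}(b), the logarithm of the ratio is at most
\begin{equation}\label{eq:det}
\delta+\frac1e\min\Big\{1,\frac{M}{mR}\Big\}.
\end{equation}
Since $M\le mL_2$, this proves Theorem~\ref{thm:det}.

\subsection{\algB}\label{sec:sample}
If each re-seller draws a bundle from $y_i$, a product with expected load $R$ may miss that load by about $\sqrt R$. We remove the surplus from re-sellers who hardly need the product, and we offer under-used products as compensation. The draws must be slightly dependent, so that no one loses an essential product and so that removals and additions balance within most lists.

\subsubsection{Classifying recommendations}
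Compute $y$ with $\delta=1/R$, and put
\[
q=\lfloor R^{1/20}\rfloor,\qquad\eps=1/q,\qquad B=q^6 .
\]
Let $R_0$ be a sufficiently large absolute constant. If $R<R_0$, or $\rho>1/32$, or $M<q^2m$, then \algA{} already satisfies Theorem~\ref{thm:main}, by~\eqref{eq:det}. So assume
\begin{equation}\label{eq:regime}
R\ge R_0,\qquad\rho\le1/32,\qquad M\ge q^2m .
\end{equation}

An \emph{entry} of product $j$ is a triple $(i,S,j)$ with $y_{iS}>0$ and $j\in S$. Its \emph{mass} is $y_{iS}$ and its \emph{share} is $\beta_{iSj}=W_{ij}/W_i(S)$. Let $w_j=\sum_{i,S\ni j}y_{iS}\beta_{iSj}$, so that $\sum_jw_j=m$. Let $t_j=w_j/(\eps\mu_j)$, with $t_j=0$ if $\mu_j=0$.

\begin{definition}[Anchors and flexible entries]
The \emph{anchors} of $(i,S)$ are its $\min\{q,|S|\}$ entries of largest share, with ties broken by index. An entry of $j$ is \emph{flexible} if it is not an anchor and has share at most $t_j$. A product is \emph{heavy} if its anchors have total mass above $\eps R$, and \emph{light} otherwise.
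\end{definition}
Non-anchors have share at most $\eps$. There are at most $q^2m/R$ heavy products. By Markov's inequality, the entries of $j$ that are neither anchors nor flexible have mass at most $\eps\mu_j$. Let $f_{ij}\le x_{ij}$ be the mass of the flexible entries $(i,\cdot,j)$.

\subsubsection{Sampling}
The next lemma is a version of Bansal's sub-isotropic rounding~\cite{Bansal,BG} in which the variance grows by a factor close to $1$.

\begin{lemma}\label{lem:walk}
Let $q\ge2$ and $\eps=1/q$. Suppose that a family of distributions $(y_i)$ satisfies a rational system of linear equations and inequalities, at most $D$ of which are tight at any family that satisfies the system. In expected time polynomial in $q$ and the input size, one can sample a family $(Y_i)$ that satisfies the system, has $\E Y=y$, and leaves at most $4qD$ re-sellers unsettled. Moreover, for any real functions $h_i$, the sum $\Phi=\sum_{i,S}Y_{iS}h_i(S)$ satisfies
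\[
\Var\Phi\le(1+2\eps)\sum_i\Var_{S\sim y_i}h_i(S).
\]
If all $h_i$ take values in $[0,1]$, then also $\E(\Phi-\E\Phi)^4=O((1+\E\Phi)^2)$.
\end{lemma}

Assign the re-sellers independently and uniformly to $B$ \emph{blocks}. Let $X_{ij}$ and $F_{ij}$ be the analogues of $x_{ij}$ and $f_{ij}$ under $Y$. The classification of entries and products stays fixed. For a block $b$, define $D_b\in\mathbb R^n$ by $D_{bj}=\sum_{i\in b}(X_{ij}-x_{ij})$.

Let $\Sigma_b=\sum_{i\in b}\operatorname{Cov}_{S\sim y_i}(\one_S)$ and $\Lambda=RM/(q^8m)$. Diagonalize the quadratic form $\Lambda I-\Sigma_b$ by rational congruence. By Sylvester's law of inertia, this yields a rational subspace $V_b$ of codimension at most $\operatorname{tr}\Sigma_b/\Lambda$ on which $c^\top\Sigma_bc\le\Lambda\|c\|_2^2$.

Apply Lemma~\ref{lem:walk} to each block independently, with the following system.
\begin{enumerate}
\item[(C1)] $\sum_jD_{bj}=0$. For each heavy $j$, $D_{bj}=0$ and $\sum_{i\in b}F_{ij}(1-x_{ij})=\sum_{i\in b}f_{ij}(1-X_{ij})$.
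\item[(C2)] The anchor mass of each product within $b$ increases by at most $\eps R/B$.
\item[(C3)] $D_b\in V_b$.
\end{enumerate}
Over all blocks, (C1) has at most $B(1+2q^2m/R)\le3q^8m/R$ equations, because $m\ge R$. The total anchor mass is at most $qm$, so at most $q^8m/R$ inequalities (C2) can be tight. Since $\sum_b\operatorname{tr}\Sigma_b\le M$, (C3) has at most $q^8m/R$ equations. Therefore
\begin{equation}\label{eq:unsettled}
\text{$Y$ leaves at most $20q^9m/R$ re-sellers unsettled.}
\end{equation}

\subsubsection{Repairing}
For a pair $(i,S)$ and a vector $z\in[0,1]^n$ equal to $1$ on the anchors of $(i,S)$, put
\begin{gather*}
\lambda=\sum_{j\in S}\beta_{iSj}(1-z_j),\qquad
\gamma=\sum_{j\notin S}\min\Big\{\frac{W_{ij}}{W_i(S)},2\eps\Big\}z_j,\\
H_{iS}(z)=\ln W_i(S)+\ln(1-\lambda)-4\lambda(\lambda+\eps)+\frac{\gamma}{1+2\eps+\gamma}.
\end{gather*}
Here $\lambda$ measures what is lost from $S$, and $\gamma$ what is gained outside it. The function $H_{iS}$ is concave and nondecreasing.

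\begin{lemma}\label{lem:H}
If such a row $z$ is rounded along two chains, the non-anchors of $S$ and the products outside $S$, then $\E\ln W_i(A_i)\ge H_{iS}(z)$.
\end{lemma}

Call a feasible matrix $z$ \emph{admissible} if it equals $1$ on the anchors of every re-seller settled by $Y$, and $\sum_{j:W_{ij}>0}z_{ij}\ge1$ for all $i$. Its \emph{score} is the sum of $H_{iS}(z_i)$ over re-sellers $i$ settled at a bundle $S$, plus the sum of $G_i(z_i)$ over the others. One run of \algB{} has three steps.
\begin{enumerate}
\item Sample the blocks and $Y$.
\item Find an admissible matrix whose score is within $m/R$ of the maximum.
\item Round it, with the chains of Lemma~\ref{lem:H} for settled re-sellers and the full chain for the others.
\end{enumerate}
The analysis rests on the following bound.

\begin{proposition}\label{prop:repair}
Under~\eqref{eq:regime}, an admissible matrix always exists, and the expected maximum score is at least
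$\Val(y)-m\big(c_*/\sqrt R+O(R^{-11/20}+\rho)\big)$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:repair}.\end{proof}

\section{Related Work}\label{sec:related}
\noindent\textbf{Nash social welfare:}
For additive utilities and single-copy items, Cole and Gkatzelis~\cite{CG} gave the first constant ratio, and Barman et al.~\cite{BKV} reached $e^{1/e}$. Feng and Li~\cite{FL} obtained that ratio for weighted agents by applying Shmoys--Tardos rounding~\cite{ST} to the configuration program. See~\cite{FHL} for a convex programming approach. Viswanathan~\cite{Vis} improved the unweighted ratio to $e^{1/e}-c$ for some $c>0$. His algorithm rounds large goods dependently and then redistributes small ones, an outline that \algB{} shares.

Lee~\cite{Lee} proved APX-hardness. Garg et al.~\cite{GHM} proved NP-hardness below $\sqrt{8/7}$, and a reduction from Unique Games gives about $1.076$~\cite{VisHard}. Our reduction follows the pattern of~\cite{GHM}: valuable items encode an assignment, and small items test it. We combine this with Chan's theorem~\cite{Chan} and with variable cloning in the style of Trevisan~\cite{Trevisan}.

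\smallskip\noindent\textbf{Constrained allocation:}
Chaudhury et al.~\cite{Chaudhury} obtain the ratio $e^{1/e}$ for items with several copies, without bounds on bundle sizes. Gokhale et al.~\cite{Gokhale} obtain $6+\delta$ for submodular utilities with upper bounds on bundle sizes. They also note that additive utilities with such bounds reduce to unconstrained submodular utilities. Their ``two-sided'' model concerns preferences on both sides and differs from ours. None of these guarantees tends to $1$ as the number of copies grows. A threshold of order $1+\Theta(1/\sqrt R)$, with a different constant, is known for maximum $R$-fold coverage, where the hardness is from Unique Games~\cite{BFGG}.

\smallskip\noindent\textbf{Dependent rounding:}
Rounding along sorted prefixes is the utility-guarantee technique of Budish et al.~\cite{BCKM}. Random walks that preserve linear constraints and have nearly uncorrelated coordinates are due to Bansal and Garg~\cite{BG} and Bansal~\cite{Bansal}. We replace their semidefinite program by an exact rescaling step, using the idea of Cohen et al.~\cite{Cohen} of reweighting to reduce leverage scores.

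\section{Conclusion}
We strengthened the NP-hardness of \prob{} to matching asymptotic bounds on its approximability. For fixed product bounds and large exposure $R$, efficient computation costs a fraction $(c_*+o(1))/\sqrt R$ of the Nash welfare in the worst case, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We have not determined the exact threshold for any individual $R$. We also do not know whether the density term in Theorem~\ref{thm:main} is needed when the product bounds grow with the input.

\appendix
\section{Hardness Proofs}\label{app:hard}
A subgroup $C\le\Z_p^k$ is \emph{balanced pairwise independent} if any two coordinates of a uniform element of $C$ are uniform on $\Z_p^2$. A \emph{constraint} $(v,b)$ consists of distinct variables $v_1,\dots,v_k$ and a vector $b\in\Z_p^k$. Its \emph{answer} under an assignment $\sigma$ is $(\sigma(v_l)-b_l)_{l\le k}$.

\begin{proposition}[{Chan~\cite[Theorem 1.1 and its proof]{Chan}}]\label{prop:chan}
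Fix a prime $p$, an integer $k\ge3$, a proper balanced pairwise independent subgroup $C\le\Z_p^k$, and $\delta>0$. Given a multiset of constraints, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item \emph{Yes:} Under some assignment, at least a $1-\delta$ fraction of the answers lie in $C$.
\item \emph{No:} Under every assignment, the answer of a random constraint is within total variation distance $\delta$ of the uniform distribution on $\Z_p^k$.
\end{itemize}
\end{proposition}
The No case is stated in the form that Chan's proof establishes, by bounding the bias of every nontrivial character. Weights on constraints can be replaced by multiplicities with an arbitrarily small change in $\delta$.

Write $|\xi|$ for the number of nonzero coordinates of $\xi\in\Z_p^k$.

\begin{lemma}\label{lem:red}
Let $C$ be as above and let $C'$ be a coset of $C$. With $\xi$ uniform on the indicated set, put
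\[
c_1=\min_{l,\ a\ne0}\ \E_{\xi\in C'}\big[\min\{1,R/|\xi|\}\bigm|\xi_l=a\big],\qquad
c_0=\frac{\E_{\xi\in\Z_p^k}\min\{|\xi|,R\}}{k(1-1/p)} .
\]
Suppose $c_1>c_0$. For fixed $R_1,R_2$ with exposure $R$, it is NP-hard to approximate \prob{} within any factor below $(c_1/c_0)^{1-1/p}$, even when $L_1=L_2$.
\end{lemma}
\begin{proof}
Take an instance of Proposition~\ref{prop:chan} with $\delta<1$. Translate all vectors $b$ so that $C'$ replaces $C$ in the Yes case. Then replace each $(v,b)$ by its \emph{orbit} $\{(v,b+c):c\in C\}$. Both cases are preserved. A variable $v$ that occurs in $\deg v$ constraints now occurs with each shift $a\in\Z_p$ exactly $\deg v/p$ times.

\smallskip\noindent\textbf{The allocation instance.}
For each variable $v$ and each $a\in\Z_p$, create a set $U_{v,a}$ of $R\deg v$ re-sellers. By repeating all constraints, we may assume $m>R_2$. Create three kinds of products. Utilities not mentioned are zero.
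\begin{itemize}
\item Each re-seller has a \emph{private} product worth $\delta$ to her.
\item Each variable $v$ has $\deg v$ \emph{large} products, worth $1/\delta$ to every member of $\bigcup_aU_{v,a}$.
\item Each constraint $(v,b)$ and each tuple in $\prod_lU_{v_l,b_l}$ have $k!$ \emph{small} products. Each is worth $pR/(k!\prod_l|U_{v_l,b_l}|)$ to the $k$ members of the tuple.
\end{itemize}
Every re-seller values the set of all small products at exactly $1$. So the worths of the small products, each counted once, sum to $m/k$.

Let $n_0$ be the number of products so far. Add $(m-1)n_0$ worthless products and set $L_1=L_2=Rn_0$. The instance has polynomial size. In every feasible allocation each product has at most $R$ holders: either $R_2=R$, or $R_1=R$ and $mL_2=nR$.

Conversely, suppose the first $n_0$ products have at most $R$ holders each. We can extend this to a feasible allocation. First raise each of them to exactly $R$ holders. Then let the re-sellers in turn fill their lists with consecutive worthless products, in cyclic order. No list repeats a product, since $Rn_0\le(m-1)n_0$, and every product ends with $R$ holders.

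\smallskip\noindent\textbf{In the Yes case,} let $\sigma$ be the assignment. Give everyone her private product, and give each member of $U_{v,\sigma(v)}$ one large product. Consider a tuple of a constraint with answer $\xi$. Exactly $|\xi|$ of its members have no large product. If $|\xi|\le R$, they all receive all $k!$ small products. Otherwise, use the $|\xi|$ cyclic windows of $R$ of these members equally often, so that each receives a fraction $R/|\xi|$.

Let $\phi_v$ be the fraction of the orbits containing $v$ whose answers lie outside $C'$. In each other orbit the answers range uniformly over $C'$. Hence a member of $U_{v,a}$ with $a\ne\sigma(v)$ has utility at least $\delta+(1-\phi_v)c_1\ge c_1\delta^{\phi_v}$, by weighted AM--GM. The degree-weighted average of $\phi_v$ is at most $\delta$. Therefore
\[
\OPT\ge(1/\delta)^{1/p}\,(c_1\delta^\delta)^{1-1/p}.
\]

\noindent\textbf{In the No case,} take any feasible allocation. At most $R\deg v$ members of $\bigcup_aU_{v,a}$ hold a large product of $v$. Enlarge this set to exactly $R\deg v$ members and call them \emph{rich}. There are $m/p$ rich re-sellers, and their average utility is at most $1/\delta+2$.

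The fractions of rich members in the sets $U_{v,a}$, $a\in\Z_p$, sum to $1$. Draw $\sigma(v)$ from this distribution, independently for each $v$. Choose a small product with probability proportional to its worth. Its constraint is uniform, and the members of its tuple are then independent and uniform. So the number of its non-rich members is distributed as $|\xi|$, where $\xi$ is the answer of a random constraint under the random $\sigma$. This $\xi$ is $\delta$-close to uniform.

The non-rich re-sellers thus obtain at most $(m/k)\,\E\min\{|\xi|,R\}$ in total from small products. Their average utility is at most $c_0+3\delta$. Applying AM--GM to each class gives
\[
\OPT\le(1/\delta+2)^{1/p}(c_0+3\delta)^{1-1/p}.
\]
The quotient of the two bounds tends to $(c_1/c_0)^{1-1/p}$ as $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For arbitrary $R$, take $p=2$ and $k=3R$. Split the coordinates into $R$ triples. Let $C$ require even parity on each triple, and $C'$ odd parity. On $C'$ we have $|\xi|\ge R$, so symmetry gives $c_1=2R/k>c_0$. This yields some $\alpha_R>1$.

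For large $R$, take $p=3$ and $k=\lceil3R/2\rceil$. Using the ternary expansion of $k$, split the coordinates into $O(\log R)$ groups whose sizes are powers of $3$. Identify a group of size $3^t$ with $\Z_3^t$. Let $C=C'$ consist of the vectors that are affine functions on each group. This subgroup is proper and balanced pairwise independent.

A nonconstant affine function is nonzero at exactly two thirds of the points. A group of size $3^t$ is constant with probability $3^{-t}$, even given the value of one coordinate. So $\E[(|\xi|-R)^+\mid\xi_l=a]=O(\log R)$, and $c_1\ge1-O(\log R/R)$.

For uniform $\xi$, the number $|\xi|$ is binomial with mean $2k/3\in[R,R+1]$ and variance $2k/9$. The standard estimate of its mean absolute deviation gives
\[
\E\min\{|\xi|,R\}\le\frac{2k}3-\frac12\E\Big||\xi|-\frac{2k}3\Big|=\frac{2k}3-\sqrt{\frac R{6\pi}}+O(1).
\]
Thus $c_0\le1-1/\sqrt{6\pi R}+O(1/R)$. Lemma~\ref{lem:red} finishes the proof, because $\frac23\cdot\frac1{\sqrt{6\pi}}=c_*$.
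\end{proof}

\section{Rounding Proofs}\label{app:round}
\begin{proof}[Proof of Lemma~\ref{lem:lp}]
For a bundle $S$ with $t=\max_{j\in S}W_{ij}$, round each utility in $S$ down to a multiple of $\delta t/(4n)$. Let $c_i(S)$ be a rational approximation, within $\delta/8$, of the logarithm of the rounded sum. Then $|c_i(S)-\ln W_i(S)|\le\delta/2$. So an optimal solution for the objective $\sum y_{iS}c_i(S)$ has the required value.

Separation for the dual asks for a legal bundle maximizing $c_i(S)-\sum_{j\in S}\pi_j$, for prices $\pi_j$ of either sign. Guess the most valuable product. Then find the cheapest bundle of each size and each rounded sum by dynamic programming. This solves separation exactly, so an optimal vertex can be found in polynomial time~\cite{GLS}.

Omit the redundant constraints $\mu_j\ge0$ when $R_1=0$. Every product with a tight constraint then has $\mu_j\ge R$. Hence a vertex has at most $m+M/R$ positive coordinates, and at most $M/R$ re-sellers are unsettled.
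\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:G}]
(a) Since $\varphi(t)/t$ is nonincreasing, $\sum_jz_j\varphi(W_{ij}/\tau)\ge\varphi(u/\tau)\ge1+\ln(u/\tau)$.

(b) If $\sum_{j:W_{ij}>0}z_j<1$, then $G_i(z)=-\infty$. Otherwise, let $v_k$ be the utility of the first product at which the prefix sum of $z$ reaches $k$, or $0$ if there is none. Scale the utilities so that $\sum_{k\ge1}v_k=1$. The $k$th best product of $A_i$ is worth at least $v_k$, and the $(k+1)$st at most $v_k$. So $u=W_i(A_i)\ge1$, and the products other than the best are worth at most $1$ together. As $\varphi$ is $1$-Lipschitz and $\varphi(0)=0$,
\[
\sum_{j\in A_i}\varphi(W_{ij}/\tau)\le\varphi\big((u-1)/\tau\big)+1/\tau .
\]
By continuity, there is $\tau\ge1$ such that $u'=\min\{u,\tau+1\}$ has mean $\tau$. Checking the cases $u\le\tau+1$ and $u>\tau+1$ gives
\[
\ln\tau-1+\varphi\Big(\frac{u-1}\tau\Big)+\frac1\tau-\ln u\ \le\ \frac{u'}\tau-1+\Big(\ln\frac\tau{u'}\Big)^+\ \le\ \frac{u'}\tau-1+(\tau+1-u')\frac{\ln\tau}\tau .
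\]
The last step bounds a convex function on $[1,\tau+1]$ by its chord. Taking expectations, $G_i(z)-\E\ln u\le(\ln\tau)/\tau\le1/e$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
We run a martingale from $Y=y$ while more than $4qD$ re-sellers are unsettled.

\smallskip\noindent\textbf{Choosing directions.}
For each unsettled $i$, let $e_i$ be the difference of the unit vectors of two bundles in the support of $Y_i$. Form a matrix $Q$ with one row for each tight constraint of the system, whose $i$th column is the effect of $e_i$. Its columns cannot be partitioned into $4q$ linearly independent sets. Using matroid partition~\cite{Schrijver}, find a minimal set $J$ of columns with this property.

By Edmonds' partition theorem and minimality, $|J|>4q\operatorname{rank}J$. Removing one column leaves a union of $4q$ disjoint independent sets, and by counting, each is a basis of $J$. Restrict $Q$ to $J$ and delete dependent rows.

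Start with the diagonal matrix $Z=I$, and let $\Pi$ be the orthogonal projection onto $\ker(QZ)$. While some $\Pi_{ii}<1-\eps$, halve $Z_{ii}$ and recompute $\Pi$. (If the rank is zero, then $\Pi=I$.) Each halving multiplies $\det(QZ^2Q^\top)$ by $1-\frac34(1-\Pi_{ii})\le e^{-3\eps/4}$. After $T$ halvings, one of the disjoint bases has received at most $\eps T/4$ of them. By Cauchy--Binet, the determinant is then at least $2^{-\mathrm{poly}}4^{-\eps T/4}$. Since $\ln4<3$, the loop ends after polynomially many halvings. Rescale $Z$ so that its largest entry is $1$.

\smallskip\noindent\textbf{One step.}
Choose a uniform column of $Z\Pi$ and a uniform sign, and multiply by a step length $s$ to obtain a vector $t$. Add $\sum_{i\in J}t_ie_i$ to $Y$. Here $s$ is the largest number in $(0,1/m]$ for which all $2|J|$ moves keep $Y$ nonnegative and satisfy the system. Tight constraints stay tight, and zero coordinates stay zero. Given the past, $\E t=0$, $\|t\|_1\le1$, and
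\begin{equation}\label{eq:iso}
\operatorname{Cov}t=\frac{s^2}{|J|}Z\Pi Z\ \preceq\ \frac{s^2}{|J|}Z^2\ \preceq\ (1+2\eps)\operatorname{diag}(\operatorname{Cov}t).
\end{equation}
A step with $s<1/m$ creates a new tight constraint or zero coordinate with probability at least $1/(2m)$. A step with $s=1/m$ raises $\|Y\|_2^2\le m$ by at least $m^{-3}$ in expectation, and no step lowers it in expectation. So the expected number of steps is polynomial. Each step applies an affine map whose coefficients have size polynomial in the input, so bit lengths grow only polynomially with the number of steps.

\smallskip\noindent\textbf{Moments.}
Let $\Phi_i=\sum_SY_{iS}h_i(S)$, and let $\Delta_i$ be its increment in one step. Summing~\eqref{eq:iso} over the steps gives $\Var\Phi\le(1+2\eps)\sum_i\Var\Phi_i$. Jensen's inequality gives $\Var\Phi_i\le\Var_{S\sim y_i}h_i(S)$.

Now let $h_i\in[0,1]$ and $|a|\le1/18$. The increment of $a\Phi+18a^2\sum_i\Phi_i(1-\Phi_i)$ is $\zeta_1-\zeta_2$, where
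\[
\zeta_1=\sum_i\big(a+18a^2(1-2\Phi_i)\big)\Delta_i,\qquad\zeta_2=18a^2\sum_i\Delta_i^2 .
\]
We have $|\zeta_1|\le1/9$ and $0\le\zeta_2\le1/18$. Given the past, $\E\zeta_1=0$, and $\E\zeta_1^2\le\frac49\E\zeta_2$ by~\eqref{eq:iso}. Hence
$\E e^{\zeta_1-\zeta_2}\le1-\E\zeta_2+2\E\zeta_1^2+2\E\zeta_2^2\le1$.
At the end of the walk, therefore, $\E e^{a(\Phi-\E\Phi)}\le e^{18a^2\E\Phi}$. Taking $a=\pm1/(18\sqrt{1+\E\Phi})$ gives the fourth-moment bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:H}]
Let $\hat\lambda,\hat\gamma$ be the values of $\lambda,\gamma$ at $\one_{A_i}$. Their means are $\lambda,\gamma$, and $W_i(A_i)\ge W_i(S)(1-\hat\lambda)(1+\hat\gamma)$. Let $\beta^*$ be the largest share in $S$. Summation by parts along the two chains gives
\[
\hat\lambda\le\lambda+\min\{\eps,\beta^*\},\qquad\hat\gamma\le\gamma+2\eps .
\]
So $\E\ln(1+\hat\gamma)\ge\E[\hat\gamma/(1+\hat\gamma)]\ge\gamma/(1+2\eps+\gamma)$.

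The anchors are kept, so $1-\hat\lambda\ge\beta^*$. Together with the first bound, this shows that $\chi=(1-\hat\lambda)/(1-\lambda)\ge1/2$. If $\lambda>1/2$, then $\ln\chi\ge-\ln2\ge-4\lambda^2$. If $\lambda\le1/2$, use $\ln\chi\ge(\chi-1)-(\chi-1)^2$ and $\E\hat\lambda^2\le\lambda(\lambda+\eps)$ to get $\E\ln\chi\ge-4\lambda\eps$.
\end{proof}

\section{Analysis of the Repair}\label{app:repair}
We prove Proposition~\ref{prop:repair} by constructing an admissible matrix. The construction is used only in the analysis. Put
\[
\theta=\sqrt{\frac3{8\pi R}},\qquad N_j=\max\{\mu_j,R\},\qquad d_j=\sum_bD_{bj},\qquad\mu_{bj}=\sum_{i\in b}x_{ij}.
\]
Then $4\theta/9=c_*/\sqrt R$, $\eps\theta=O(R^{-11/20})$, and $q^9/R=O(\eps\theta)$. Also $N_j\le R_2$, and $N_j=\mu_j$ if $R_1\ge1$.

Given the partition, the blocks are independent. So the variance bound of Lemma~\ref{lem:walk} holds for sums over all re-sellers. The means do not depend on the partition, so the bound also holds unconditionally. In particular, $\Var d_j\le2\mu_j$. Given the partition, we also have $\Var D_{bj}\le2\mu_{bj}$ and
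\begin{equation}\label{eq:spec}
\E\langle c,D_b\rangle^2\le2\Lambda\|c\|_2^2\qquad(c\in\mathbb R^n),
\end{equation}
because (C3) allows us to replace $c$ by its projection onto $V_b$.

\subsection{Removal and Addition Rates}
Fix the partition. Call a light product \emph{regular} if $\mu_{bj}\le3N_j/B$ for all $b$. For regular $j$, Lemma~\ref{lem:walk} gives $\E D_{bj}^4=O((N_j/B)^2)$. Define a smoothed positive part
\[
\psi_j(s)=\tfrac12\Big(s+\sqrt{s^2+\eps^2N_j}\Big),\qquad\kappa_j=\E\psi_j(d_j)=\E\psi_j(-d_j).
\]
It satisfies $\psi_j(s)-\psi_j(-s)=s$ and $s^+\le\psi_j(s)\le s^++\eps\sqrt{N_j}$. Its derivatives satisfy $|\psi_j'|\le1$, $|\psi_j''|=O(1/(\eps\sqrt{N_j}))$ and $|\psi_j'''|=O(1/(\eps^2N_j))$.

Replace the $D_{bj}$ one at a time by independent centered Gaussians of the same variance (Lindeberg's method). This changes $\kappa_j$ by $O(B(N_j/B)^{3/2}/(\eps^2N_j))=O(\eps\sqrt{N_j})$. By AM--GM and $N_j\ge R$,
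\[
\kappa_j\le\sqrt{\frac{\Var d_j}{2\pi}}+O(\eps\sqrt{N_j})\le\theta\Var d_j+\frac{\theta N_j}3+O(\eps\theta N_j).
\]
Let $\sigma_j^2=\sum_if_{ij}(1-x_{ij})$. The non-flexible entries of a light product have mass at most $2\eps N_j$. So $\Var d_j\le(1+2\eps)\sum_ix_{ij}(1-x_{ij})\le\sigma_j^2+O(\eps N_j)$. Thus, for an absolute constant $C_0>0$,
\[
\kappa_j\le K_j:=\theta\sigma_j^2+(\tfrac13+C_0\eps)\theta N_j .
\]

Set $\eta=(\frac13+(C_0+3)\eps)\theta\le\theta$. Define removal rates $a_{ij}$ and addition rates $a'_{ij}$, with column totals, by
\begin{align*}
a_{ij}&=F_{ij}\big(\theta(1-x_{ij})+\eta\big),& a_j&=\eta(N_j-\mu_j)+\sum_ia_{ij},\\
a'_{ij}&=\theta f_{ij}(1-X_{ij}),& a'_j&=\sum_ia'_{ij}.
\end{align*}
For light $j$ we have $\E a_j\ge\theta\sigma_j^2+\eta(1-2\eps)N_j\ge K_j+\eps\theta N_j$ and $\E a'_j=\theta\sigma_j^2\le K_j-\eps\theta N_j$. Both variances are $O(\theta^2\mu_j)$.

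Call $j$ \emph{good} if it is heavy, or if it is regular with $a'_j\le K_j\le a_j$ and $|d_j|\le\eps N_j$. Otherwise call it \emph{bad}. By Chernoff's bound, a light product is irregular with probability at most $B(e\mu_j/(3N_j))^{3N_j/B}\le\mu_j/N_j^2$. With Chebyshev's inequality we get, over all the randomness,
\begin{equation}\label{eq:bad}
\Pr[j\text{ bad}]=O(q^2\mu_j/N_j^2)=O(q^2/R).
\end{equation}

For regular $j$ define the multipliers
\[
\alpha_j=1+\frac{\psi_j(d_j)-\kappa_j}{K_j},\qquad\alpha'_j=1+\frac{\psi_j(-d_j)-\kappa_j}{K_j},
\]
so that $(\alpha_j-\alpha'_j)K_j=d_j$. For all other $j$ put $\alpha_j=\alpha'_j=1$. The multipliers are nonnegative and have mean $1$. They satisfy
\begin{equation}\label{eq:alpha}
\Var\alpha_j,\ \Var\alpha'_j=O\big(\mu_j/(\theta N_j)^2\big)=O(\mu_j/N_j).
\end{equation}
For good $j$, both $\theta\alpha_j$ and $\theta\alpha'_j$ are $O(\eps)$.

\subsection{Upper Bounds on Products}
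For each pair $(i,S)$ define $z^{iS}\in[0,1]^n$ as follows. Let $n_j(t)$ be the $Y$-mass of the entries of $j$ with share at least $t$.
\begin{itemize}
\item For good $j$, put $z^{iS}_j=1-\alpha_j(\theta(1-x_{ij})+\eta)$ if $(i,S,j)$ is flexible, and $z^{iS}_j=1$ for any other $j\in S$. For $j\notin S$, make the \emph{addition} $z^{iS}_j=\alpha'_j\theta f_{ij}$.
\item For bad $j$, put $z^{iS}_j=1$ if $(i,S,j)$ is an anchor, and $z^{iS}_j=\exp(-2n_j(\beta_{iSj})/N_j)$ for any other $j\in S$. For $j\notin S$, put $z^{iS}_j=0$.
\end{itemize}
Let $z_i=\sum_SY_{iS}z^{iS}$. We claim that column $j$ of $z$ sums to at most $N_j$.

For good $j$ we have $z_{ij}=X_{ij}-\alpha_ja_{ij}+\alpha'_ja'_{ij}$. If $j$ is heavy, the column sum is at most $\mu_j$ by (C1). If $j$ is good and regular, the sum is
\[
\mu_j+d_j-\alpha_ja_j+\alpha'_ja'_j+\alpha_j\eta(N_j-\mu_j)\le\mu_j+d_j-(\alpha_j-\alpha'_j)K_j+(N_j-\mu_j)=N_j.
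\]
If $j$ is bad, its anchors contribute at most $2\eps R\le N_j/2$, by (C2). Listing its other entries by decreasing share shows that they contribute at most $\int_0^\infty e^{-2s/N_j}\,ds=N_j/2$.

\subsection{The Loss in Welfare}
The constant $c_*$ comes from the following inequality.

\begin{lemma}\label{lem:pair}
Let $p,p',s,s',r\in[0,1]$ satisfy $p\le s$ and $s'\le p'+r(1-p)$. Then $(1-r)(p-p')\le s+s'-2ss'$.
\end{lemma}
\begin{proof}
We may assume $h=(1-r)(p-p')>0$. Then $s\ge h$ and $1-s'\ge(1-r)(1-p')+r(p-p')\ge h$. The right side is bilinear in $(s,1-s')\in[h,1]^2$, with corner values $h$, $1$ and $h^2+(1-h)^2$. This settles the case $h\le1/2$. If $h>1/2$, then $p-p'>1/2>1-p$. Hence $s+s'-2ss'\ge s-s'\ge p-p'-r(1-p)\ge h$.
\end{proof}

Define
\[
g_{iSj}=\E_{S'\sim y_i}\Big[\one\{(i,S',j)\text{ is a flexible entry}\}\min\Big\{\frac{W_{ij}}{W_i(S)},\frac{2W_{ij}}{W_i(S')}\Big\}\Big].
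\]
Then $g_{iSj}\le f_{ij}\min\{W_{ij}/W_i(S),\,2\eps,\,2t_j\}$ and $\sum_jg_{iSj}\le2$. Put
\[
\lambda^\circ_{iS}=\sum_{\text{good }j\in S}\beta_{iSj}(1-z^{iS}_j),\qquad
\gamma^\circ_{iS}=\sum_{\text{good }j\notin S}\alpha'_j\theta g_{iSj},\qquad
\omega_{iS}=\sum_{\text{bad }j\in S}\beta_{iSj}\ln\frac1{z^{iS}_j}.
\]
The first two quantities are always $O(\eps)$. At $z^{iS}$ we have $\gamma\ge\gamma^\circ_{iS}$ and $\lambda\le\min\{1,\lambda^\circ_{iS}+\omega_{iS}\}$. Jensen's inequality gives $\ln(1-\lambda)\ge\sum_{j\in S}\beta_{iSj}\ln z^{iS}_j$. Therefore
\begin{equation}\label{eq:H}
H_{iS}(z^{iS})\ge\ln W_i(S)-(1+O(\eps))\lambda^\circ_{iS}+(1-O(\eps))\gamma^\circ_{iS}-O(\omega_{iS}).
\end{equation}

\begin{lemma}\label{lem:value}
The sum of the right sides of~\eqref{eq:H}, weighted by $Y_{iS}$, has expectation at least $\Val(y)-m(4\theta/9+O(\eps\theta))$.
\end{lemma}
\begin{proof}
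\textbf{Bad products.} A bad $j$ contributes at most $(2/N_j)\int_0^1n_j(t)^2dt$ to $\sum Y_{iS}\omega_{iS}$. Let $\bar n_j(t)=\E n_j(t)\le N_j$. Then $\Var n_j(t)\le2\bar n_j(t)$, so
\[
\E[\one\{j\text{ bad}\}\,n_j(t)^2]\le\bar n_j(t)\big(4+2N_j\Pr[j\text{ bad}]\big).
\]
Since $\int_0^1\bar n_j(t)\,dt=w_j$, estimate~\eqref{eq:bad} gives $\E\sum Y_{iS}\omega_{iS}=O(q^2m/R)$.

\smallskip\noindent\textbf{Removing the multipliers.} Let
\[
\mathcal L_j=\sum_{(i,S,j)\text{ flexible}}Y_{iS}\beta_{iSj}\big(\theta(1-x_{ij})+\eta\big),\qquad
\mathcal G_j=\theta\sum_{i,\ S\not\ni j}Y_{iS}g_{iSj}.
\]
Then $\sum Y_{iS}\lambda^\circ_{iS}\le\sum_j\alpha_j\mathcal L_j$ and $\sum Y_{iS}\gamma^\circ_{iS}=\sum_{j\text{ good}}\alpha'_j\mathcal G_j$.

By Lemma~\ref{lem:walk}, both $\mathcal L_j$ and $\mathcal G_j$ have variance $O(\theta^2t_j^2\mu_j)$. By~\eqref{eq:alpha} and Cauchy--Schwarz, their covariances with the multipliers are $O(t_j\mu_j/N_j)=O(qw_j/R)$ in absolute value. We always have $\mathcal G_j\le2\theta w_j$, so \eqref{eq:bad} and~\eqref{eq:alpha} give $\E[\one\{j\text{ bad}\}\alpha'_j\mathcal G_j]=O(qw_j/R)$. Also $\E\mathcal L_j\le2\theta w_j$. The expected loss relative to $\Val(y)$ is therefore at most $\sum_j\E(\mathcal L_j-\mathcal G_j)+O(\eps\theta m)$.

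\smallskip\noindent\textbf{The main term.} Fix $i$ and draw $S,S'$ independently from $y_i$. Let $s$ be the total share of the flexible entries of $S$, and let $p$ be the part of $s$ that comes from products outside $S'$. Define $s',p'$ symmetrically. Re-seller $i$ contributes
\[
\eta\,\E s+\theta\,\E\big[p-p'\min\{W_i(S')/W_i(S),2\}\big]
\]
to $\sum_j\E(\mathcal L_j-\mathcal G_j)$.

Consider a pair with $r=W_i(S)/W_i(S')\le1$. Since $\min\{1/r,2\}\ge2-r$, the brackets for its two orderings sum to at most $(1-r)(p-p')$. Since $W_i(S\cap S')\le(1-p)W_i(S)$, we have $s'\le p'+r(1-p)$. By Lemma~\ref{lem:pair}, the bracket has mean at most $\bar s-\bar s^2$, where $\bar s=\E s$. So the contribution of $i$ is at most
\[
\theta\big(\tfrac43\bar s-\bar s^2\big)+O(\eps\theta)\le\tfrac49\theta+O(\eps\theta).\qedhere
\]
\end{proof}
The maximum occurs at $\bar s=2/3$. This is also the fraction of non-rich re-sellers in the reduction over $\Z_3$.

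\subsection{Upper Bounds on Re-sellers}
Let $r_i=(1-\theta)|X_i|+\theta|x_i|\in[L_1,L_2]$. By (C1), $\sum_ir_i=\sum_i|X_i|=M$. Define the overflow $\nu_i=(|z_i|-r_i)^+$, and let $\nu=\sum_i\nu_i$. The additions to row $i$ total $O(\eps)|x_i|$, so $\nu=O(\eps M)$ always. The mean of $\nu$ is much smaller, and this is where (C3) is used.

\begin{lemma}\label{lem:rows}
$\E\nu=O(\eps\theta M)$.
\end{lemma}
\begin{proof}
We have $a'_{ij}-a_{ij}\le\theta(x_{ij}-X_{ij})+\theta(X_{ij}-F_{ij})$, and $z_{ij}\le X_{ij}$ for bad $j$. Hence
\[
\nu_i\le\theta\sum_j(X_{ij}-F_{ij})+\sum_{j\text{ bad}}\alpha_ja_{ij}+\Big|\sum_j(\alpha_j-1)a_{ij}\Big|+\Big|\sum_j(\alpha'_j-1)a'_{ij}\Big| .
\]
We sum each term over $i$. The first has mean at most $\theta(qm+\eps M)\le2\eps\theta M$.

For the second, use $\sum_ia_{ij}\le2\theta(\mu_j+|d_j|)$. Expanding the product below and applying Cauchy--Schwarz with \eqref{eq:bad} and~\eqref{eq:alpha} gives
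\[
\E\big[\one\{j\text{ bad}\}(1+|\alpha_j-1|)(\mu_j+|d_j|)\big]=O(q\mu_j/\sqrt R)=O(\eps\mu_j).
\]

For the third, fix the partition and let $i$ lie in block $b$. All sums over $j$ now run over regular products. The term is $|\sum_jc_{ij}(\psi_j(d_j)-\kappa_j)|$, where $c_{ij}=a_{ij}/K_j$. These coefficients depend only on the outcome of block $b$, and
\begin{equation}\label{eq:c}
0\le c_{ij}=O\big((X_{ij}+x_{ij})/N_j\big).
\end{equation}
Replace $d$ by $d'=d-D_b$, and $\kappa_j$ by $\E\psi_j(d'_j)$. Summed over all re-sellers, the expected error is at most
\[
\sum_{j,b}O(1/N_j)\,\E\big[(\mu_{bj}+|D_{bj}|)(|D_{bj}|+\E|D_{bj}|)\big]=\sum_{j,b}O\Big(\frac{\mu_{bj}}{\sqrt{BN_j}}\Big)=O(\eps\theta M).
\]

Now condition also on the outcome of block $b$. What remains is the deviation of $\Psi(d')=\sum_jc_{ij}\psi_j(d'_j)$ from its mean. The Efron--Stein inequality gives
\[
\Var\Psi(d')\le\sum_{b'\ne b}\E\big(\Psi(d')-\Psi(d'-D_{b'})\big)^2 .
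\]
Expand each difference around $d'-D_{b'}$. The gradient there is independent of $D_{b'}$ and has norm at most $\|c_i\|_2$, so~\eqref{eq:spec} bounds the linear term. The remainder is $O(\sum_jc_{ij}D_{b'j}^2/(\eps\sqrt{N_j}))$, which we bound by Minkowski's inequality and the fourth moments. With $k_i=|X_i|+|x_i|$, this yields
\[
\Var\Psi(d')=O\Big(B\Lambda\|c_i\|_2^2+\frac{(\sum_jc_{ij}\sqrt{N_j})^2}{\eps^2B}\Big)=O\Big(\frac{\eps^2}R\Big(\frac Mmk_i+k_i^2\Big)\Big).
\]
We always have $\sum_ik_i=2M$, and so $\sum_i(\sqrt{k_iM/m}+k_i)=O(M)$. Thus the third term contributes $O(\eps\theta M)$.

The fourth term is handled in the same way, with $\psi_j(-\,\cdot\,)$ and $c_{ij}=a'_{ij}/K_j$. These coefficients also satisfy~\eqref{eq:c}.
\end{proof}

To \emph{thin row $i$ by $\xi\le1/2$} means to multiply every non-anchor coordinate of every $z^{iS}$, including those outside $S$, by $1-\xi$. This multiplies each of $1-\lambda$ and $\gamma/(1+2\eps+\gamma)$ by at least $1-\xi$, and raises $\lambda$ by at most $\xi$. So it lowers each $H_{iS}(z^{iS})$ by $O(\xi)$.

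Let $\bar r_i=\max\{r_i,M/(2m)\}\le L_2$. Anchors contribute at most $q\le M/(4m)$ to a row. So in a row with $|z_i|>\bar r_i$, the non-anchors carry at least $|z_i|/2\ge M/(4m)$. We trim each such row as follows.
\begin{itemize}
\item If $\nu_i\le\eps M/m$, thin it by $4\nu_im/M$. This removes at least $\nu_i$.
\item Otherwise, delete its additions. If its sum still exceeds $\bar r_i$, thin it by $2\theta$, which leaves at most $(1-\theta)|X_i|\le r_i$.
\end{itemize}
Without additions, \eqref{eq:H} holds with $\gamma^\circ_{iS}$ replaced by $0$. So the second case costs $O(\eps)$, and in both cases our lower bound for row $i$ falls by $O(\nu_im/M)$. By Lemma~\ref{lem:rows}, the expected total cost is $O(\eps\theta m)$.

Keep the name $z$ for the trimmed matrix, and keep the earlier values of $\nu_i$. Then
\begin{equation}\label{eq:trim}
|z_i|\le\min\{\bar r_i,\ r_i+\nu_i\},\qquad\sum_iz_{ij}\le N_j .
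\end{equation}

\subsection{Lower Bounds on Both Sides}
Thin all rows by $\xi=8(\nu/M+\rho)\le1/2$, and call the result $\ell$. The expected cost is $O((\eps\theta+\rho)m)$.

\begin{lemma}\label{lem:complete}
There is a feasible matrix $z^*\ge\ell$.
\end{lemma}
\begin{proof}
For $I\subseteq[m]$ and $J\subseteq[n]$, write $\ell(I,J)$ for the sum over $I\times J$, and use bars for complements. By Hoffman's circulation theorem~\cite{Schrijver}, it suffices to show $\ell(I,J)\le\min\{T_1,T_2\}$ for all $I,J$, where
\[
T_1=R_2|J|+|\bar I|(|\bar J|-L_1),\qquad T_2=L_2|I|+|\bar J|(|\bar I|-R_1).
\]
We claim that each $T\in\{T_1,T_2\}$ satisfies either $z(I,J)\le T$ or
\begin{equation}\label{eq:alt}
T\ge M/4\quad\text{and}\quad z(I,J)\le T+\nu+\rho M .
\end{equation}
This suffices. The anchors total at most $qm\le M/8$, so in case~\eqref{eq:alt},
\[
\ell(I,J)\le(1-\xi)z(I,J)+\xi M/8\le T+\nu+\rho M-\xi M/8=T.
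\]

Consider $T_1$. If $|\bar J|\ge L_1$, the column bounds give $z(I,J)\le T_1$. Otherwise $|\bar J|\le\rho n$. From $R_2\ge M/n$ and~\eqref{eq:trim},
\[
T_1\ge M-L_1|\bar I|-|\bar J|(M/n-|\bar I|),\qquad z(I,J)\le M-L_1|\bar I|+\nu .
\]
If $L_1|\bar I|\le M/2$, these give~\eqref{eq:alt}. If $L_1|\bar I|>M/2$, then $|\bar I|\ge M/n$, and $\bar r_i=r_i$ for all $i$. Hence $z(I,J)\le M-L_1|\bar I|\le T_1$.

Consider $T_2$. If $|\bar I|\ge R_1$, the row bounds give $z(I,J)\le T_2$. Otherwise $|\bar I|\le\rho m$ and $R_1\ge1$, so $N_j=\mu_j$ for all $j$. From $L_2\ge M/m$ and~\eqref{eq:trim},
\[
T_2\ge M-R_1|\bar J|-|\bar I|(M/m-|\bar J|),\qquad z(I,J)\le M-R_1|\bar J| .
\]
If $R_1|\bar J|\le M/2$, these give~\eqref{eq:alt}. Otherwise $|\bar J|\ge M/m$, and they give $z(I,J)\le T_2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:repair}]
No anchor was ever reduced, so $z^*$ is admissible. Write $\ell_i=\sum_SY_{iS}\ell^{iS}$, where $\ell^{iS}$ is the final version of $z^{iS}$. For $i$ settled at $S$, monotonicity gives $H_{iS}(z^*_i)\ge H_{iS}(\ell^{iS})$.

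For unsettled $i$, apply Lemma~\ref{lem:G}(a) to the restriction of $\ell^{iS}$ to $S$, which contains the best product of $S$ in full. This gives $G_i(\ell^{iS})\ge\ln W_i(S)+\ln(1-\lambda)\ge H_{iS}(\ell^{iS})-1$. By monotonicity and concavity, $G_i(z^*_i)\ge\sum_SY_{iS}H_{iS}(\ell^{iS})-1$.

By~\eqref{eq:unsettled}, the score of $z^*$ is at least $\sum_{i,S}Y_{iS}H_{iS}(\ell^{iS})-O(\eps\theta m)$. Lemma~\ref{lem:value}, with the costs of trimming and thinning, bounds its expectation below by $\Val(y)-m(4\theta/9+O(\eps\theta+\rho))$.
\end{proof}

\section{Complexity Analysis and Final Guarantees}\label{app:time}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume~\eqref{eq:regime}. Sampling takes expected polynomial time, and rounding takes polynomial time. The admissible matrices form an explicit rational polytope. On it, $1-\lambda\ge1/n$ for each settled re-seller. The infimum defining $G_i$ is a convex problem in $\ln\tau$, and it is attained between the smallest positive $W_{ij}$ and $\sum_jW_{ij}$. So the score is concave, has a polynomial Lipschitz constant, and can be evaluated to any required precision. The ellipsoid method~\cite{GLS} maximizes it within $m/R$ in polynomial time.

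By Lemmas~\ref{lem:lp}, \ref{lem:G} and~\ref{lem:H} and Proposition~\ref{prop:repair}, one run returns a feasible $A$ with
\[
\E\ln\frac{\OPT}{\NSW(A)}\le\mathcal E:=\frac{c_*}{\sqrt R}+O(R^{-11/20}+\rho).
\]
The logarithm is nonnegative. By Markov's inequality, it is at most $(1+\eps)\mathcal E$ with probability at least $\eps/2$. Abort any run that takes more than $4q$ times the bound on its expected running time. The success probability remains at least $\eps/4$.

Return the best allocation among $O(q)$ independent runs and the output of \algA. It is always feasible. With probability at least $2/3$, its ratio is at most $e^{(1+\eps)\mathcal E}=1+c_*/\sqrt R+O(R^{-11/20}+\rho)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
If $m\ge R_2^2$, then $\rho\le2/R$ by~\eqref{eq:rho}, and Theorem~\ref{thm:main} applies.

Otherwise $m$ is bounded by a constant. For each re-seller $i$, guess the largest utility $W_i^*$ in her bundle in an optimal allocation. Forbid her the products worth more, and round the other utilities down to multiples of $W_i^*/(2Rn)$. Process the products in order, giving each to a set of between $R_1$ and $R_2$ re-sellers. A dynamic program that records every re-seller's list length and rounded utility has polynomially many states. It finds a feasible allocation with Nash welfare at least $(1-1/(2R))\OPT$.

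The matching lower bound is Theorem~\ref{thm:hard}.
\end{proof}

\end{document}
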